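# Sharp Thresholds and Fast Multiscale Detectors for All Semialgebraic Classes of Objects

Claude

*Autonomous unpublished manuscript*

*Abstract*—An object from a known class may be hidden in an array of $n^d$ noisy pixels. We treat every class that can be described by boundedly many parameters and polynomial inequalities, in any dimension. The objects may be solid or thin, straight or curved, rigid or articulated. We assume only that their location is unknown and that the pixel grid resolves them. One exponent $e$, defined from the overlaps between objects, answers two questions.

i) The optimal detection threshold is $\sqrt{2\log(n^e)}$.

ii) A detector using $n^{\max(d,e)+o(1)}$ flops attains it. This cost is optimal whenever $e\le d$.

Behind ii) is a fast transform for every such class. Up to a factor $n^{o(1)}$, its cost is the number of pixels plus the number of essentially different objects. It exists because the number of essentially different pieces of objects is nearly a log-convex function of scale. For articulated wireframes we compute $e$ explicitly.

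*Index Terms*—Articulated objects, beamlets, Hough transform, minimax detection, multiscale geometric analysis, semialgebraic sets.

## I. INTRODUCTION

Consider a noisy image or volume which may contain one faint object. The kind of object is known, but its parameters are not. Typical situations are these.

- *Trajectories.* A dim target leaves a straight or curved tube in a stack of video frames.
- *Unknown pose.* A known solid, or its outline, is seen from an unknown viewpoint.
- *Articulation.* The object consists of rigid pieces joined at unknown angles.

Arias-Castro, Donoho, and Huo [1] asked how faint such an object can be, and how much computation is needed to find it at that limit. They answered for intervals, rectangles, disks, and planar segments and ellipses. Each answer rests on a dictionary and a fast transform designed for the purpose, and their abstract theorem takes the existence of these as a hypothesis. In their Section VIII they predicted similar results for pose and articulation families.

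This paper shows that no such hypothesis is needed. A description of the class by polynomial inequalities is enough.

### A. Geometric Classes

Cut $\Omega=[0,1)^d$ into $n^d$ pixels $p$. For $S\subset\Omega$ of volume $|S|>0$, put $\xi_S=1_S/\sqrt{|S|}$. We observe

$$x(p)=A\,n^{d/2}\int_p\xi_S+z(p),$$

where the $z(p)$ are independent $\mathcal N(0,1)$. We test $A=0$ against $A=A_n$, $S\in\mathcal S_n$. The *risk* of a test is its Type I error plus its worst Type II error. Tests are *asymptotically powerful* if the risk tends to $0$, and *asymptotically powerless* if it is at least $1-o(1)$.

Let Pix be the orthogonal projection onto functions constant on pixels. The filter response

$$X[f]=\sum_p x(p)\,n^{d/2}\int_p f$$

is Gaussian, with mean $A\langle \mathrm{Pix}\,\xi_S,f\rangle$ and variance at most $\|f\|_2^2$. As in [1], we use the affinity $\rho(S,S')=\langle\xi_S,\xi_{S'}\rangle$ and the metric $\delta=\sqrt{1-\rho}$. Both extend to unit vectors of $L^2$.

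A set has *complexity at most $s$* if it is a Boolean combination of sign conditions on at most $s$ polynomials of degree at most $s$. The coefficients are arbitrary real numbers.

*Definition 1.1:* A sequence $(\mathcal S_n)$ of nonempty collections of subsets of $\Omega$ is a **geometric class** if the following hold.

[G-1] *Finite description.* The objects are the sets $\{x:(x,t)\in\Sigma_n\}$, $t\in\Xi_n$, where the number of parameters and the complexities of $\Sigma_n$ and $\Xi_n$ are bounded independently of $n$.

[G-2] *Unknown location.* $\mathcal S_n$ is closed under the shifts $S\mapsto S+z \pmod 1$.

[G-3] *Resolution.* $\sup_{S\in\mathcal S_n}\|\xi_S-\mathrm{Pix}\,\xi_S\|_2\to0$.

By Tarski's theorem, [G-1] survives shifts, rigid motions, perspective projection, occlusion, thickening, and bounded unions. By the Poincaré inequality, [G-3] holds if the ratio of surface area to volume is $o(n)$. This allows tubes whose width in pixels tends to infinity arbitrarily slowly.

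*Definition 1.2:* The **overlap exponent** of the class is

$$e_n=\sup\{e\ge0:\ \mathbb E\,n^{e\rho(S,S')}\le2\ \text{ for some prior }\pi\text{ on }\mathcal S_n\},$$

where $S,S'$ are independent draws from $\pi$.

*Theorem 1.3:* Consider any geometric class and fix $\eta>0$. If $A_n^2\le2(e_n-\eta)\log n$, every sequence of tests is asymptotically powerless. If $A_n^2\ge2(e_n+\eta)\log n$, some sequence is asymptotically powerful.

By an algorithm we mean a straight-line program of additions, multiplications by constants, and comparisons. It is laid out in advance from $\mathcal S_n$, like the plan of a fast Fourier transform, and we count the flops spent on the data.

*Theorem 1.4:* Every geometric class has a detector which uses $n^{\max(d,e_n)+o(1)}$ flops and is asymptotically powerful for $A_n^2\ge2(e_n+\eta)\log n$, for every $\eta>0$. When $A_n=O(\sqrt{\log n})$, any procedure reading $o(n^d/\log n)$ pixels, even adaptively, is asymptotically powerless.

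The examples in [1] all have threshold $\sqrt{2\log(n^d)}$, and they all have nearly linear cost. By Theorem 1.4, the first property implies the second for every geometric class.

The underlying transform can be stated without reference to noise.

*Theorem 1.5:* Fix $0<\delta_0<1/2$, and suppose a geometric class has a $\delta_0$-net of $M_n$ elements. For large $n$ it then has a $2\delta_0$-net of unit vectors $f_i$ such that all the $X[f_i]$ can be computed in $(n^d+M_n)\,n^{o(1)}$ flops.

In words, once the image has been read, each essentially different template costs $n^{o(1)}$ flops, however many pixels it covers.

### B. Why a Pyramid Always Exists

Fast Radon transforms build sums over long segments from sums over shorter ones. In general this saves time only if few different pieces occur at each intermediate scale. That is not automatic. One expects $n^3$ random lines in a three-dimensional array to have about $n^{3.5}$ different pieces of length $\sqrt n$, which exceeds both the input and the output size. Our argument has four steps.

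1) *Parts.* We scan for parts which many objects share. There are at most about $n^{e_n}$ of these, even when there are many more objects.
2) *Curved boxes.* Each part is cut into images of boxes under polynomial shears. These play the role of the beamlets and axoids of [1].
3) *Convexity.* In a semialgebraic family of curved boxes, the number of different pieces is nearly log-convex in their side lengths. So it is largest at the finest or the coarsest scale.
4) *Recursion.* A pyramid through the intermediate scales then has the claimed cost.

Step 3 needs a semialgebraic family, so the choices in steps 1 and 2 must keep descriptions short. Section III proves the lower bounds, Sections IV–VII carry out the four steps, and Section VIII computes examples.

### C. Related Work

*1) Thresholds:* Refined results and fast scans for rectangles appear in [22], [23]. Arias-Castro, Candès, and Durand [5] found the sharp threshold for thick clusters, and its order of magnitude for thin parametric ones. Exponential moments of the overlap give the classical second-moment lower bound; see [3]. Abdalla, Paouris, and Vershynin [2] optimize that bound over priors and show, under regularity conditions, that it is right up to constants. Their functional is equivalent to $1/(e_n\log n)$. Theorem 1.3 gives the exact constant for geometric classes. Our lower bound is a truncated second-moment argument, as in [10]. Scanning for parts is analogous to the use of subgraphs in planted graph problems [19].

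*2) Fast Transforms:* Recursive summation along lines is developed in [8], [9], [13], and more recently [17]. Dictionaries of polynomial pieces appear in [6]. Butterfly algorithms [12] handle Fourier integral operators with smooth phases, which include many generalized Radon transforms. Semialgebraic range searching [4] handles arbitrary points and queries exactly, at a polynomial cost per query when storage is nearly linear. We know of no earlier bound like Theorem 1.5 for arbitrary semialgebraic families, which may be singular, degenerate, and of varying thickness.

*3) Borrowed Ideas:* Lemma 6.2 adapts a device of Katz and Rogers [16] from Kakeya theory: choose a semialgebraic section, and use the fact that a Jacobian is polynomial in an auxiliary variable. Taylor approximation of semialgebraic maps on small cubes goes back to Yomdin [25], and definable approximation of volumes appears in [15]. Lemma 4.3 is a form of boosting [21].

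### D. Scope

The results are asymptotic, and we make no claim that the factor $n^{o(1)}$ is practical. We do not count the cost of laying out the program. When $e_n>d$ we do not prove that the flop count is optimal. Finally, [G-3] excludes objects only one pixel wide.

## II. CONVENTIONS AND TOOLS

Throughout, $n$ is large and $\gamma=1/\log n$. We write $a\lessapprox b$ for $a\le(\log n)^Cb$. Implied constants may depend on the class and on fixed parameters such as $\epsilon$, but not on $n$ or on individual objects.

A set in a bounded number of variables is **tame** if it is described by $\lessapprox1$ polynomials of bounded degree. A map is tame if its graph is. A **tame step function** is one determined by the signs of such a list of polynomials. It takes $\lessapprox1$ values. We use five known facts.

[T-1] *Elimination* [7], [26]. A fixed first-order formula, applied to sets described by $K\ge2$ polynomials of bounded degree, gives a set described by $K^{O(1)}$ polynomials of bounded degree, with $K^{O(1)}$ connected components. Derivatives, and the choice of a point in each nonempty fiber of a map, are given by such formulas. So bounded complexity and tameness survive boundedly many of these operations. Semialgebraic maps are smooth off a null set.

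[T-2] *Packing* [14], [26]. Sets of complexity at most $s$ have finite Vapnik–Chervonenkis (VC) dimension $V$. If $0<t\le1$ and the traces of some of them on a set $E$ pairwise differ in volume at least $t|E|$, there are at most $(C/t)^V$ of them.

[T-3] *Grids* [24]. A set $E$ of bounded complexity in a cube of side $r\ge1$ meets at most $|E|+O(r^{d-1})$ closed cubes of a unit grid.

[T-4] *Sublevel sets* [11]. If $P\neq0$ has bounded degree and largest absolute coefficient $\|P\|$, then $|\{x\in[-1,1]^d:|P(x)|\le t\|P\|\}|\le Ct^c$, with $c>0$.

[T-5] *Lipschitz cells* ([18], in the version with parameters; see also [20]). Given $d$ and $s$, there are a constant $C$ and a finite set of orthogonal maps with the following property. Every bounded set of complexity at most $s$ is, up to a null set, a disjoint union of at most $C$ subsets, each the image under one of these maps of a cell

$$\{(y,t):y\in E',\ \phi_1(y)<t<\phi_2(y)\}.$$

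Here $E'\subset\mathbb R^{d-1}$ is open, the $\phi_i$ are $C^1$ with $\|\nabla\phi_i\|\le C$, and all have complexity at most $C$.

Volumes are not semialgebraic functions of parameters, but they have tame approximations. Appendix I proves the following.

*Lemma 2.1:* Fix $b\ge1$. If $f(y,x)$ is a tame step function with values in $[0,1]$, there is a tame step function $I$ such that

$$I(y)\le\int_{[-3,3]^k}f(y,x)\,dx\le(1+\gamma^b)I(y)+n^{-b}.$$

We also record some elementary facts. Since $\|\mathrm{Pix}\,\xi_S\|_2^2\le n^d|S|$, [G-3] gives $|S|\ge n^{-d}/2$. If $|S\triangle S'|\le t\min(|S|,|S'|)$, then $\rho\ge1-t$. If the support of a prior splits into $M$ groups, with $\rho\ge\tau$ inside each group, then

$$\mathbb P\{\rho(S,S')\ge\tau\}\ge1/M.\tag{2.1}$$

With [T-2], these facts show that $e_n$ is bounded. Finally, the average of $|S\cap(S'+z)|$ over $z$ is $|S||S'|$. So a shift-invariant prior on objects of volume at most $v$ has

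$$\mathbb E\,\rho(S,S')\le v.\tag{2.2}$$

## III. LOWER BOUNDS

### A. Below the Threshold

We prove the first half of Theorem 1.3. We may assume $e_n\ge\eta$. Put $e=e_n-\eta/2$, and take a prior with $\mathbb E\,n^{e\rho}\le2$. The kernel $n^{e\rho}$ is positive definite, so this expectation is convex in the prior. Averaging over shifts, we may therefore take the prior to be shift-invariant.

Let $b$ be a large constant. By [T-2], the objects of volume above $\gamma^b$ form $\lessapprox1$ groups with $\rho\ge1/2$ inside each. Each group has mass at most $(2n^{-e/2})^{1/2}$, so together they have mass $o(1)$. The other volumes lie in $O(\log^2n)$ intervals $[v,(1+\gamma)v]$. Condition on the heaviest interval. The resulting prior $\pi$ obeys

$$\mathbb E\,n^{e\rho}\le C\log^4n,\qquad\mathbb E\,\rho\le\gamma^b.\tag{3.1}$$

We may give the observer the whole field $Y(f)=A\langle\xi_S,f\rangle+W(f)$, where $W$ is white noise. The likelihood ratio is

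$$\mathcal L=\int\exp\big(AY(\xi_{S'})-A^2/2\big)\,\pi(dS').$$

Work under the alternative, with $S\sim\pi$. Integrating out the noise outside $S$ gives

$$\mathbb E[\mathcal L\mid S,W|_S]=\int\exp\Big(A^2\rho-\frac{A^2|S\cap S'|}{2|S'|}+AZ(S')\Big)\pi(dS'),\tag{3.2}$$

where $Z(S')=W(1_{S\cap S'})/\sqrt{|S'|}$. The first two terms of the exponent total at most $(1+\gamma)A^2\rho/2$.

The third term is small because $S$ has few different traces. For $0<t\le1$, Dudley's entropy bound and [T-2] give

$$\mathbb E\Big[\sup_{S':\,\rho\le t}|Z(S')|\ \Big|\ S\Big]\le C\sqrt{Vt\log(2/t)}.$$

The variances in this supremum are at most $2t$. Apply Gaussian concentration at $O(\log\log n)$ dyadic values of $t$. We get an event $\mathcal E$, determined by $(S,W|_S)$ and of probability $1-o(1)$, on which

$$|Z(S')|\le C_1\sqrt{\max(\rho,\gamma^2)\log\log n}\qquad\text{for all }S'.$$

On $\mathcal E$, the exponent in (3.2) is at most $o(1)$ when $\rho\le\gamma^2$. When $\rho>\gamma^2$, the arithmetic–geometric mean inequality bounds it by

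$$(e-\eta/4)\rho\log n+C_2\log\log n,$$

where $C_2$ does not depend on $b$. Put $\lambda=\eta/(4e)\le1/2$, which is bounded away from zero. By (3.1) and the Hölder and Markov inequalities,

$$\mathbb E[\mathcal L1_{\mathcal E}]\le1+o(1)+(\log n)^{C_2}(C\log^4n)^{1-\lambda}\gamma^{(b-2)\lambda}.$$

For large $b$ this is $1+o(1)$. Since $\mathbb E[1/\mathcal L]=1$, we get $\mathbb E[(\mathcal L+1/\mathcal L-2)1_{\mathcal E}]\to0$. Hence $\mathcal L\to1$ in probability, and the total variation distance $\mathbb E(1-1/\mathcal L)_+$ tends to zero. $\square$

*Note:* Conditioning $\pi$ on an event of probability bounded below changes (3.1) only by constants. So the threshold is unchanged if only a fixed fraction of the shifts of each object is allowed, for instance those which do not wrap around the border.

### B. Reading the Image

Fix an object $S$ and shift it by a uniform $z$. The squared mean of $x(p)$ is at most $A^2\int_p\xi_{S+z}^2$, whose average over $z$ is $A^2n^{-d}$. Suppose a procedure reads at most $m$ pixels. By the chain rule, the Kullback–Leibler divergence of its null transcript from its transcript under $S+z$ has average at most $A^2m/(2n^d)$. Pinsker's inequality gives the last claim of Theorem 1.4. $\square$

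## IV. SCANNING FOR PARTS

### A. A Common Source for the Upper Bounds

Let $\kappa=\kappa_n\ge0$ be bounded, and fix $0<\tau_0\le\tau_1\le1$. Consider this condition.

[OV] *Overlap.* For large $n$, every shift-invariant prior on objects whose volumes agree within a factor $2$ has some $\tau\in[\tau_0,\tau_1]$ with $\mathbb P\{\rho\ge\tau\}\ge n^{-\kappa\tau}$.

*Lemma 4.1:* For each $\epsilon>0$, [OV] holds with $\kappa=e_n+\epsilon$, $\tau_1=1$, and some $\tau_0>0$.

*Proof:* Put $c=\epsilon/(4V)$ and $e=e_n+\epsilon/2$. Fix $\tau_0\le1/2$ so that $e\tau_0\le c/2$. If the volumes are at least $n^{-c}$, then [T-2] gives $O(n^{\epsilon/4})$ groups with $\rho\ge1/2$ inside each. By (2.1), $\tau=1/2$ works.

Otherwise $\mathbb E\rho\le2n^{-c}$ by (2.2). For $\rho<\tau_0$, convexity gives $n^{e\rho}\le1+n^{c/2}\rho/\tau_0$. These pairs therefore contribute at most $1+o(1)$ to $\mathbb E\,n^{e\rho}$. That expectation exceeds $2$, because $e>e_n$. Cutting $[\tau_0,1]$ into intervals of length at most $\gamma$, we find $\tau\ge\tau_0$ with $\mathbb P\{\rho\ge\tau\}\ge c'\gamma\,n^{-e\tau}\ge n^{-\kappa\tau}$. $\square$

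*Proposition 4.2:* Assume [OV] and fix $\epsilon>0$. There are unit vectors $f_i$ and weights $\tau(i)\in[\tau_0,\tau_1]$ such that:

a) $\sum_in^{-(\kappa+\epsilon)\tau(i)}\to0$;

b) every $S\in\mathcal S_n$ has an $i$ with $\langle\xi_S,f_i\rangle\ge\sqrt{\tau(i)}-o(1)$;

c) all the $X[f_i]$ can be computed in $n^{\max(d,\kappa\tau_1)+\epsilon}$ flops.

*Proof of the upper bounds in Theorems 1.3 and 1.4:* Combine Lemma 4.1 and Proposition 4.2, and reject if some

$$X[f_i]>\sqrt{2(e_n+2\epsilon)\tau(i)\log n}.$$

The Type I error vanishes by a). If $A^2\ge2(e_n+3\epsilon)\log n$, then by b) and [G-3] the mean of some $X[f_i]$ exceeds its threshold by at least $c\sqrt{\log n}$. So the Type II error vanishes uniformly. The cost is $O(n^{\max(d,e_n)+2\epsilon})$. Now let $\epsilon$ tend to zero slowly enough with $n$. $\square$

*Proof of Theorem 1.5:* We may take $M_n$ minimal, so that $M_n=n^{O(1)}$. By (2.1), [OV] holds with $\tau_0=\tau_1=1-4\delta_0^2$ and $n^{\kappa\tau_1}=M_n$. Since $\sqrt{\tau_1}>\tau_1$, the $f_i$ form a $2\delta_0$-net by b). Again let $\epsilon\to0$ slowly. $\square$

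From here through Section VII we prove Proposition 4.2. We fix $\epsilon\le1/4$ and obtain the conclusions with $C\epsilon$ in place of $\epsilon$, where $C$ does not depend on $\epsilon$. This is enough.

### B. One Prior That Serves Every Object

Up to a null set, each object has the form

$$S_\theta=\Omega\cap\bigcup_{i\le s}\bigcap_{j\le s}\{P_{ij}>0\},$$

with $s$ bounded, $\deg P_{ij}\le s$, and $\|P_{ij}\|=1$. Here $\theta\in[-1,1]^m$ lists the coefficients. A semialgebraic set is null exactly when its interior is empty. So by [T-1], the $\theta$ which represent objects form a set of bounded complexity.

By Lemma 2.1, this set splits into $\lessapprox1$ tame sets $\Theta$, on each of which $|S_\theta|/v\in[1-\gamma,1+\gamma]$ for some number $v$. We treat one such $\Theta$, and at the end take the union of the resulting lists.

By [T-4], there is a constant $b$ such that moving $\theta$ by $n^{-b}$ in the maximum norm changes $S_\theta$ in volume at most $n^{-d-1}$. Affinities then change by $O(n^{-1/2})$. Let $\Theta_0$ be the $n^{-b}$-neighborhood of $\Theta$. Let $\mathcal I\subset[\tau_0,\tau_1]$ be a grid of $O(\log n)$ points, of mesh at most $\gamma$, containing both endpoints.

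For $\Theta'\subset\Theta_0$, let $\pi_{\Theta'}$ be the law of $S_\theta+z$, with $\theta$ uniform in $\Theta'$ and $z$ uniform in $\Omega$. Move each $\theta$ back into $\Theta$, apply [OV], and round $\tau$ up. This shows that under any $\pi_{\Theta'}$,

$$\mathbb P\{\rho\ge\tau-2\gamma\}\ge n^{-\kappa\tau}\quad\text{for some }\tau\in\mathcal I.\tag{4.1}$$

*Lemma 4.3:* There are $k=O(1)$ tame sets $\Theta_0,\dots,\Theta_{k-1}$, each of volume at least $n^{-bm}$, such that the average $\pi$ of the $\pi_{\Theta_i}$ has the following property. Every $\theta\in\Theta$ has a $\tau\in\mathcal I$ with

$$\pi\{S':\rho(S_\theta,S')\ge\tau-4\gamma\}\ge n^{-(\kappa+\epsilon)\tau}/k.\tag{4.2}$$

*Proof:* Suppose $\Theta_i$ is tame and has volume at least $n^{-bm}$. Put $q(\theta,t)=\pi_{\Theta_i}\{S':\rho(S_\theta,S')\ge t\}$.

By Lemma 2.1, approximate $\rho(S_\theta,S_{\theta'}+z)$ within $\gamma/2$ by a tame step function $\tilde\rho$. Apply the lemma again to integrate the indicator of $\{\tilde\rho\ge\tau-5\gamma/2\}$ over $(\theta',z)\in\Theta_i\times\Omega$. We get tame step functions $I_\tau$ with

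$$I_\tau(\theta)\le q(\theta,\tau-3\gamma),\qquad q(\theta,\tau-2\gamma)\le2I_\tau(\theta)+n^{-\kappa-\epsilon}.$$

The parameters which are poorly served form the tame set

$$\Theta_{i+1}=\{\theta\in\Theta_i:\ I_\tau(\theta)<n^{-(\kappa+\epsilon)\tau}\text{ for all }\tau\in\mathcal I\}.$$

If it has positive volume, apply (4.1) to it. Since $\pi_{\Theta_{i+1}}\le(|\Theta_i|/|\Theta_{i+1}|)\,\pi_{\Theta_i}$, and these laws are shift-invariant, some $\tau$ satisfies

$$n^{-\kappa\tau}\le\frac{|\Theta_i|}{|\Theta_{i+1}|}\cdot3n^{-(\kappa+\epsilon)\tau}.$$

Thus $|\Theta_{i+1}|\le3n^{-\epsilon\tau_0}|\Theta_i|$. Stop at the first $k$ with $|\Theta_k|<n^{-bm}$. Then $k=O(1)$, so all the sets are tame.

The $n^{-b}$-neighborhood of any $\theta\in\Theta$ is too large to lie in $\Theta_k$. It therefore meets some $\Theta_i\setminus\Theta_{i+1}$, and (4.2) follows. $\square$

### C. The List of Parts

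Call $T$ a **$\tau$-part** if it is the intersection of two sets of the form $S_\theta+z$ with $\theta\in\Theta_0$, and

$$|T|\ge(\tau-6\gamma)v,\qquad\pi\{S':|T\setminus S'|\le\gamma v\}\ge n^{-(\kappa+2\epsilon)\tau}.$$

Every $S=S_\theta$ with $\theta\in\Theta$ contains a $\tau$-part for some $\tau\in\mathcal I$. Indeed, by [T-2] the sets $S'$ in (4.2) form $\lessapprox1$ groups, inside which the traces on $S$ differ by at most $\gamma v$. Take a trace from the heaviest group.

Let $\mathcal T_\tau$ be a maximal family of $\tau$-parts which pairwise differ in volume at least $3\gamma v$. Given $S'$, the members with $|T\setminus S'|\le\gamma v$ have traces on $S'$ which differ by at least $\gamma v$. So there are $\lessapprox1$ of them. Integrating over $S'\sim\pi$ gives

$$\#\mathcal T_\tau\lessapprox n^{(\kappa+2\epsilon)\tau}.$$

Give the members of $\mathcal T_\tau$ weight $\tau$. With $3\epsilon$ in place of $\epsilon$, the sum in a) is then $\lessapprox n^{-\epsilon\tau_0}$. By maximality, the vectors $\xi_T$ satisfy b).

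Put $\mathcal T=\bigcup_\tau\mathcal T_\tau$ and $N=n^{\kappa\tau_1+2\epsilon}$. Then $\#\mathcal T\lessapprox N$. Each $T\in\mathcal T$ has volume comparable to $v$, has complexity bounded independently of $\epsilon$, and obeys

$$\pi\{S':|T\setminus S'|\le\gamma v\}\ge1/N,\qquad\|1_T-\mathrm{Pix}\,1_T\|_2^2=o(v).\tag{4.3}$$

For the last claim, write $T=S_1\cap S_2$, approximate $1_T$ by $\mathrm{Pix}\,1_{S_1}\cdot\mathrm{Pix}\,1_{S_2}$, and use [G-3].

It remains to compute quickly the numbers $X[\phi_T]$, for some functions $\phi_T$ with $\|\phi_T-1_T\|_2^2=o(v)$.

## V. CURVED BOXES

Let $D=\lceil4/\epsilon\rceil$. Let $G$ consist of the maps of $\mathbb R^d$ of the form

$$g(u)_j=u_j+p_j(u_1,\dots,u_{j-1}),\qquad p_j=\sum_\beta c_{j,\beta}u^\beta,$$

where only monomials with $\sum_i\beta_iD^{i-1}\le D^{j-1}$ occur. This weighted degree bound is preserved by composition and inversion, so $G$ is a group. It contains every such map whose $p_j$ have ordinary degree at most $D$. Its elements preserve volume.

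Identify $G$ with its space of coefficients. Products and inverses are then polynomial maps. Left multiplication adds to $p_j$ a function of $p_1,\dots,p_{j-1}$, so it preserves Lebesgue measure on $G$.

For $h\in(0,\infty)^d$, let $B_h=\prod_j[-h_j,h_j]$. A **curved box** is a set $\Gamma g(B_h)$, with $g\in G$ and $\Gamma$ orthogonal. Let $\nu$ be the largest power of two not exceeding $n^{-1-2\epsilon}/2$; note that $\nu\ge n^{-2}$.

A **type** is a pair $(\Gamma,h)$, where $\Gamma$ lies in a finite set fixed in Appendix II, each $h_j$ is a power of two in $[\nu,1]$, and

$$|B_h|\ge2^{-d}n^{-(d+1)\epsilon}v.\tag{5.1}$$

There are $\lessapprox1$ types. Appendix II proves the following.

*Lemma 5.1:* There are constants $C_0$ and $s'$, independent of $\epsilon$, such that each $T\in\mathcal T$ has a list of $\lessapprox n^{d\epsilon}$ curved boxes $\Gamma g(B_h)$, of these types, with the following properties.

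1) $\|\nabla g\|\le C_0$ on $B_{2h}$.
2) $\Gamma g(B_{h/2})\subset R\subset\Gamma g(B_{2h})$ for some set $R$ of complexity at most $s'$.
3) $\pi\{S':\Gamma g(B_{2h})\subset S'\}\ge1/(2N)$.
4) Almost every point lies in at most $3^d$ of the sets $\Gamma g(B_{2h})$, and $\|1_T-\sum1_{\Gamma g(B_h)}\|_1=o(v)$.

The list $\mathcal T$ has no short description, so we enclose its boxes in a family which does. Fix a type. By Lemmas 2.1 and 4.3, there is a tame step function $I$ on $G$ with

$$I(g)\le\pi\{S':\Gamma g(B_{2h})\subset S'\}\le2I(g)+1/(10N).$$

Let $F$ be the set of all $g\in G$ which satisfy 1), 2), and $I(g)\ge1/(5N)$. Conditions 1) and 2) are first-order, so $F$ is tame. It contains every $g$ of this type from Lemma 5.1. It is bounded, by 1) and the inclusion $\Gamma g(B_{2h})\subset\Omega$. We ignore types for which $F$ is empty.

## VI. COUNTING PIECES ACROSS SCALES

### A. Covering Numbers

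Let $\Delta_h=\mathrm{diag}(h)$. Let $U_h(t)$ be the set of $g\in G$ for which all coefficients $c_{j,\beta}$ of $\Delta_h^{-1}g\Delta_h$ are at most $t$ in absolute value. In terms of the coefficients of $g$, this is the box

$$|c_{j,\beta}|\le t\,h_jh^{-\beta}.\tag{6.1}$$

If $\sigma\in U_h(\gamma)$, then $\sigma$ and $\sigma^{-1}$ move points of $B_{2h}$ by $O(\gamma h_j)$ in coordinate $j$. So $g(B_h)$ and $g\sigma(B_h)$ are nearly the same set. For a bounded semialgebraic $H\subset G$, define

$$K_h(H)=|H\,U_h(1)|\,/\,|U_h(1)|.$$

This counts the essentially different sets $g(B_h)$, $g\in H$, in the following sense.

*Lemma 6.1:*

a) If $M$ left translates of $U_h(C)$ cover $H$, then $K_h(H)=O(M)$.

b) There is $H^*\subset H$ with $\#H^*\lessapprox K_h(H)$ and $H\subset H^*U_h(\gamma)$.

c) If $h$ and $h'$ agree coordinatewise within a factor $2$, then $K_{h'}(H)\lessapprox K_h(H)$.

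*Proof:* After conjugating by $\Delta_h$, we may take $h=(1,\dots,1)$ and drop it from the notation. Part a) holds because $U(C)U(1)$ is bounded. For b), choose $c>0$ with $U(c\gamma)U(c\gamma)^{-1}\subset U(\gamma)$. Take a maximal set of $g\in H$ whose translates $gU(c\gamma)$ are disjoint, and compare volumes. Part c) follows from a) and b). $\square$

### B. Convexity

*Lemma 6.2:* Let $H\subset G$ be nonempty, bounded, and tame. Suppose $h_j=(h_j')^{1-t}(h_j'')^{t}$ for all $j$, where $0\le t\le1$. Then

$$K_h(H)\lessapprox K_{h'}(H)^{1-t}K_{h''}(H)^t.$$

*Proof:* Let $Y=HU_h(1)$. By [T-1], there are tame maps $f:Y\to H$ and $\sigma:Y\to U_h(1)$ with $y=f(y)\sigma(y)$. They are $C^1$ on an open subset of full measure, to which we restrict them. For $\lambda\in\mathbb R^{\dim G}$, let $\lambda*\sigma$ denote the coordinatewise product of coefficient vectors, and put

$$\Psi_\lambda(y)=f(y)\,\big(\lambda*\sigma(y)\big).$$

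Since the group law is polynomial, the Jacobian

$$\det\nabla\Psi_\lambda(y)=\sum_\mu a_\mu(y)\lambda^\mu$$

is a polynomial in $\lambda$ of bounded degree. At $\lambda=(1,\dots,1)$ the map is the identity, so $\sum_\mu a_\mu=1$. Hence one multi-index $\mu$ has

$$\int_Y|a_\mu|\ge c|Y|.\tag{6.2}$$

Now take any $\tilde h\in(0,\infty)^d$. Let $r_i$ be the ratio of the $i$th side of $U_{\tilde h}(1)$ to the $i$th side of $U_h(1)$. For $\lambda\in\prod_i[0,r_i]$, the map $\Psi_\lambda$ takes $Y$ into $HU_{\tilde h}(1)$.

The fibers of $\Psi_\lambda$ are uniformly tame, and a point with nonzero Jacobian is isolated in its fiber. So each fiber has $\lessapprox1$ such points. The area formula gives

$$\int_Y|\det\nabla\Psi_\lambda|\lessapprox|HU_{\tilde h}(1)|.$$

Average this over $\lambda\in\prod_i[0,r_i]$. All norms on polynomials of bounded degree are equivalent, so the average of $|\det\nabla\Psi_\lambda(y)|$ is at least $c|a_\mu(y)|r^\mu$. By (6.2),

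$$r^\mu|Y|\lessapprox|HU_{\tilde h}(1)|.$$

Divide by $|U_{\tilde h}(1)|=|U_h(1)|\prod_ir_i$. By (6.1), each $r_i$ is a monomial in the ratios $\tilde h_j/h_j$. So there is $w\in\mathbb Z^d$, independent of $\tilde h$, such that

$$K_h(H)\prod_j(\tilde h_j/h_j)^{w_j}\lessapprox K_{\tilde h}(H).$$

Take $\tilde h=h'$ and $\tilde h=h''$, and multiply the two inequalities with exponents $1-t$ and $t$. The monomials cancel. $\square$

### C. The Two Extreme Scales

Return to a type $(\Gamma,h)$ and its family $F$. The pieces of its boxes are described by the bounded tame set

$$H=\{g(u+\cdot):g\in F,\ u\in B_h\}.$$

Write $\boldsymbol\nu=(\nu,\dots,\nu)$. Let $V'$ be the VC dimension of the sets of complexity at most $s'$. Unlike $\dim G$, it does not depend on $\epsilon$.

*Lemma 6.3:* $K_h(H)=O(Nn^{(d+1)V'\epsilon})$ and $K_{\boldsymbol\nu}(H)=O(\nu^{-d})$.

*Proof:* Attach to each $g\in F$ a set $R(g)$ as in 2). Choose a maximal family $g_1,\dots,g_M\in F$ whose sets pairwise differ in volume at least $|B_{h/2}|/2$. A draw $S'$ from $\pi$ has volume at most $2v$. By [T-2] and (5.1), it contains $O(n^{(d+1)V'\epsilon})$ of the $R(g_i)$. It contains each one with probability at least $1/(5N)$. Hence $M=O(Nn^{(d+1)V'\epsilon})$.

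Let $g\in F$. By maximality, at least half of $g(B_{h/2})$ lies in some $g_i(B_{2h})$. So $\Delta_h^{-1}g_i^{-1}g\Delta_h$ maps half of $[-\frac12,\frac12]^d$ into $[-2,2]^d$. By [T-4], its coefficients are bounded. Translations by $u\in B_h$ belong to $U_h(1)$, so $H\subset\bigcup_ig_iU_h(C)$. Apply Lemma 6.1 a).

For the second bound, write $g(u+\cdot)=g(u)+\sigma(\cdot)$. By 1), $\sigma=O(\nu)$ on $B_{\boldsymbol\nu}$, so $\sigma\in U_{\boldsymbol\nu}(C)$. The point $g(u)$ lies in a fixed ball. Rounding it to $\nu\mathbb Z^d$ covers $H$ by $O(\nu^{-d})$ translates of $U_{\boldsymbol\nu}(C')$. $\square$

## VII. THE PYRAMID

Fix a type, and let $L=\lceil2/\epsilon\rceil$. For $0\le k\le L$, let $h^k_j$ be $h_j^{1-k/L}\nu^{k/L}$ rounded down to a power of two. Then $h^0=h$ and $h^L=\boldsymbol\nu$, and $B_{h^k}$ is tiled by $O(n^{d\epsilon})$ translates of $B_{h^{k+1}}$. Put

$$H_k=\{g(u+\cdot):g\in F,\ u+B_{h^k}\subset B_h\}\subset H.$$

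Thus $H_0=F$. Choose $H_k^*\subset H_k$ by Lemma 6.1 b) at scale $h^k$. Lemmas 6.1–6.3 give

$$\#H_k^*\lessapprox(N+n^d)\,n^{C\epsilon},\tag{7.1}$$

where $C$ depends only on $d$ and $V'$.

We define functions $\phi_{k,g}$ for $g\in H_k$, working from $k=L$ to $k=0$.

1) *Finest scale.* For $g\in H_L^*$, let $\phi_{L,g}$ be the indicator of $\Gamma g(B_{\boldsymbol\nu})$.
2) *Merge.* For $g\in H_k^*$ with $k<L$, let $\phi_{k,g}=\sum_u\phi_{k+1,\,g(u+\cdot)}$, where $u$ runs over the centers of the tiles of $B_{h^k}$.
3) *Reuse.* For any other $g\in H_k$, let $\phi_{k,g}=\phi_{k,g^*}$, where $g^*\in H_k^*$ and $g\in g^*U_{h^k}(\gamma)$.

Do this for every type. For $T\in\mathcal T$, let $\phi_T$ be the sum of the $\phi_{0,g}$ over its list from Lemma 5.1.

*Accuracy.* We claim that $\phi_{k,g}$ is $O(1)$, is supported in $\Gamma g(B_{(1+O(\gamma))h^k})$, and satisfies

$$\|\phi_{k,g}-1_{\Gamma g(B_{h^k})}\|_1=O(\gamma)\,|B_{h^k}|.$$

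This is clear in step 1. Step 3 preserves it, by the remark following (6.1). Step 2 preserves it because the $L^1$ errors add and slightly enlarged tiles overlap at most $2^d$ times. The number of levels is bounded, so the constants stay bounded.

By property 4) of Lemma 5.1, $\phi_T=O(1)$ almost everywhere and $\|\phi_T-1_T\|_1=o(v)$. Hence $\|\phi_T-1_T\|_2^2=o(v)$. The unit vectors $\phi_T/\|\phi_T\|_2$ therefore satisfy a) and b) of Proposition 4.2.

*Cost.* A box in step 1 has diameter $O(\nu)$, so its response involves $O(1)$ pixels. Each response in step 2 takes $O(n^{d\epsilon})$ additions, and step 3 is free. Each of the $\lessapprox N$ responses $X[\phi_T]$ takes $\lessapprox n^{d\epsilon}$ additions. There are $\lessapprox1$ types and sets $\Theta$. By (7.1), the total is $\lessapprox n^{\max(d,\kappa\tau_1)+C'\epsilon}$, with $C'$ independent of $\epsilon$.

This proves Proposition 4.2, and with it Theorems 1.3–1.5. $\square$

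## VIII. POSES AND ARTICULATED OBJECTS

Suppose the class has a $\delta_0$-net of size $M_n$, with $\delta_0<1/2$, and let $S$ be any of its objects. Then

$$\log_n(1/|S|)\le e_n\le\frac{\log_n(2M_n)}{1-4\delta_0^2}.\tag{8.1}$$

The upper bound follows from (2.1). For the lower bound, shift $S$ at random, and use (2.2) with $n^{e\rho}\le1+n^e\rho$.

### A. Solid Objects

Suppose each object $S$ lies in a shifted cube of volume $n^{o(1)}|S|$. These cubes can be drawn from a list of size $n^{d+o(1)}$. Applying [T-2] inside each gives $M_n\le n^{d+o(1)}$ for every $\delta_0$. If some object has volume $n^{-d+o(1)}$, then (8.1) gives $e_n\to d$.

The threshold is then $\sim\sqrt{2\log(n^d)}$, and the optimal cost is $n^{d+o(1)}$. This confirms the prediction of [1, Sec. VIII] for all pose, perspective, and articulation families of this kind, with any fixed number of parameters.

### B. Wireframes

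Thin articulated objects behave differently. Let $d\ge2$, and let $\theta$ range over a compact box with nonempty interior. Consider $k$ bars in the open unit cube whose endpoints are rational functions of $\theta$, without poles in the box. Assume that, for every $\theta$, the bars have positive length and lie on distinct lines. Thicken them to radius $r_n=n^{-1+o(1)}$, where $nr_n\to\infty$, and take all shifts.

For a nonempty set $J$ of bars, let $w_J(\theta)$ be its share of the total length. Let $\mathrm{rk}(J)$ be the generic rank of the map taking $(\theta,z)$ to the lines which carry the bars in $J$, shifted by $z$. Appendix III proves the following.

*Theorem 8.1:* For this class,

$$e_n\to e^*=\max_\theta\ \min_{J\ne\emptyset}\ \frac{\mathrm{rk}(J)}{w_J(\theta)}.$$

In words, an object is found through the part with the fewest degrees of freedom per unit of energy. Table I gives examples. In each, the orientation varies over a range with nonempty interior, and all but the first are planar.

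TABLE I

| Object | $e^*$ |
|---|---|
| One bar in dimension $d$ | $2d-2$ |
| "V" with equal arms and known opening angle | $3$ |
| $k\ge2$ equal bars hinged independently at one point | $k+2$ |
| Two hinged bars with length shares $w\ge\frac12$ and $1-w$ | $2/w$ |

Thus a thin ship wake has threshold $\sim\sqrt{6\log n}$, and a hand of five thin fingers has threshold $\sim\sqrt{14\log n}$. The last row shows that the exponent need not be an integer. It can also be smaller than the exponent of fine nets, which there is $4$, since both lines must be matched.

## APPENDIX I
## PROOF OF LEMMA 2.1

Take $k=1$. By cylindrical decomposition [7], $y$-space splits into $\lessapprox1$ tame sets. Over each, the interval $[-3,3]$ is cut by $\lessapprox1$ tame functions $\zeta_1(y)<\zeta_2(y)<\cdots$, and $f$ is constant between consecutive graphs.

Round each length $\zeta_{j+1}-\zeta_j$ down to a power of $1+\gamma^b$, or to zero if it is below $n^{-b-1}$. There are $\lessapprox1$ possible results, so each rounded length is a tame step function. Let $I$ be their sum, weighted by the values of $f$. It is determined by the signs of all the polynomials involved, and there are $\lessapprox1$ of these. The inequalities follow from the rounding.

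For general $k$, integrate one variable at a time, rescaling the values into $[0,1]$ and using $b+1$ in place of $b$. $\square$

## APPENDIX II
## PROOF OF LEMMA 5.1

*Step 1: Sheared boxes.* A *sheared box* is a set $\Gamma\psi(\operatorname{int}B_a)$, where

$$\psi(u)_j=u_j+\alpha_j(u_1,\dots,u_{j-1})$$

and the $\alpha_j$ are $C^1$ and semialgebraic. Fix $b$, and let $E$ be a set of complexity at most $s$ in a fixed ball. We claim that $E$ contains $\lessapprox1$ disjoint sheared boxes which miss at most $d\gamma|E|+n^{-b}$ of its volume. The bounds on the gradients and complexities of the $\alpha_j$, and the finite set of maps $\Gamma$, depend only on $d$ and $s$.

This is clear for $d=1$. For $d>1$, take a cell from [T-5]. Discard the part where $\phi_2-\phi_1<n^{-b-1}$. Split the rest of its base into $\lessapprox1$ sets

$$\{y\in E':\ w\le\phi_2(y)-\phi_1(y)<(1+\gamma)w\},$$

each of bounded complexity. Apply the claim to each of them in dimension $d-1$, with $b+1$ in place of $b$. Extend each resulting map $\Gamma'\psi'$ by

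$$(u',u_d)\mapsto\big(\Gamma'\psi'(u'),\ u_d+w/2+\phi_1(\Gamma'\psi'(u'))\big),\qquad|u_d|<w/2.$$

This loses at most a further fraction $\gamma$ of the volume, and proves the claim.

*Step 2: Discarding small boxes.* Apply Step 1 to $T$ with $b=d+1$. The boxes of volume below $n^{-\epsilon}v$ have total volume $o(v)$; discard them.

Let $Y$ be the union of the boxes with some $a_j<n^{-1-\epsilon}$. Each $\psi$ preserves volume, and solving one coordinate at a time shows that $\psi^{-1}$ is Lipschitz. So such a box fills a fraction $O(n^{-\epsilon})$ of any pixel, and $\mathrm{Pix}\,1_Y=o(1)$ uniformly. By (4.3),

$$|Y|=\langle1_Y,1_T\rangle\le\langle\mathrm{Pix}\,1_Y,1_T\rangle+\|1_Y\|_2\,\|1_T-\mathrm{Pix}\,1_T\|_2=o(v).$$

Discard these boxes too.

*Step 3: Tiles.* For each remaining box, choose powers of two $h_j$ with $n^\epsilon\le a_j/h_j<2n^\epsilon$. Then $(\Gamma,h)$ is a type. Tile space by a grid of boxes $Q=u_Q+B_h$, and keep those whose triple $3Q=u_Q+B_{3h}$ lies in $\operatorname{int}B_a$. They number $O(n^{d\epsilon})$ and miss a fraction $O(n^{-\epsilon})$ of $B_a$. After rescaling, [T-3] shows that for any $E\subset B_a$ of bounded complexity,

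$$\sum_{Q:\ 3Q\cap E\ne\emptyset}|Q|=O\big(|E|+n^{-\epsilon}|B_a|\big).\tag{A.1}$$

*Step 4: Taylor approximation.* Let $\varphi(y)=\alpha_j(\Delta_ay)$ on $(-1,1)^d$. It is bounded, and smooth off a null set. Let $|\beta|\le D$. On a line parallel to axis $i$, the function $\partial^\beta\varphi$ has boundedly many intervals of monotonicity. Hence, for every $t>0$,

$$\int_{\{|\partial^\beta\varphi|\le t\}}|\partial_i\partial^\beta\varphi|=O(t).$$

Take $t=\gamma^{-|\beta|-1}$, apply Markov's inequality, and induct on $|\beta|$. Outside a set of bounded complexity and measure $O(\gamma)$, the function $\varphi$ is $C^{D+1}$ and its derivatives up to that order are at most $\gamma^{-D-2}$. Discard the tiles whose triple meets the corresponding subset of $B_a$, for some $j$. By (A.1), their total volume is $o(v)$.

For each remaining $Q$, let $g\in G$ be the Taylor polynomial of degree $D$ of $\psi(u_Q+\cdot)$ at $0$. On $B_{3h}$ the error is $\lessapprox n^{-\epsilon(D+1)}$, hence at most $n^{-4}$. The error in the gradient is $\lessapprox n^{1+\epsilon-\epsilon D}=o(1)$. This gives 1).

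Solving $\psi(u_Q+u')=g(u)$ one coordinate at a time, for either unknown, gives $|u'-u|=O(n^{-4})$. This is much less than $\gamma\min_jh_j$. So for $t\le2$,

$$g(B_{th})\subset\psi(u_Q+B_{(t+\gamma)h}),\qquad\psi(u_Q+B_{th})\subset g(B_{(t+\gamma)h}).$$

Thus 2) holds with $R=\Gamma\psi(Q)$, whose complexity does not depend on $\epsilon$. Also

$$g(B_{2h})\subset\psi(3Q),\qquad|g(B_h)\,\triangle\,\psi(Q)|=O(\gamma)|Q|.\tag{A.2}$$

*Step 5: Keeping shared boxes.* Let $\pi_T$ be $\pi$ conditioned on $|T\setminus S'|\le\gamma v$. For such an $S'$, apply (A.1) to $(\Gamma\psi)^{-1}(T\setminus S')$ and sum over the sheared boxes. The tiles with $\Gamma\psi(3Q)\not\subset S'$ have total volume $O(\gamma v)$.

By Markov's inequality, the tiles for which this happens with $\pi_T$-probability above $1/2$ also have total volume $O(\gamma v)$. Discard them. The others satisfy 3), by (4.3) and (A.2).

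Altogether we have discarded volume $o(v)$. The sheared boxes are disjoint, and inside each one the triples $3Q$ overlap at most $3^d$ times almost everywhere. With (A.2), this gives 4). $\square$

## APPENDIX III
## PROOF OF THEOREM 8.1

Fix a Riemannian metric on the space of lines. Inside the cube, tubes of radius $r_n$ about two lines at distance $t$ intersect in volume $O(r_n^d/t)$. By compactness, different bars of an object lie on uniformly separated lines. So the bars in $J$ carry a fraction $w_J+o(1)$ of its volume.

*Upper Bound:* Let $e>e^*$. By compactness, the parameter box splits into boundedly many pieces, on each of which one set $J$ satisfies $ew_J\ge\mathrm{rk}(J)+c$, with $c>0$. Any prior gives one piece a mass bounded below.

Group the objects of that piece by their lines in $J$, to accuracy $\gamma r_n$, and by $(\theta,z)$, to accuracy $\gamma$. These tuples of lines form a fixed bounded semialgebraic set of dimension $\mathrm{rk}(J)$. So there are at most $n^{\mathrm{rk}(J)+o(1)}$ groups. Inside a group, $\rho\ge w_J-o(1)$. By (2.1), $\mathbb E\,n^{e\rho}\ge n^{c-o(1)}>2$. Hence $e_n\le e$ for large $n$.

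*Lower Bound:* Let $e<e^*$. Choose an interior point $\theta_0$ at which all ranks are generic and $ew_J(\theta_0)<\mathrm{rk}(J)$ for every $J$. Let $(\theta,z)$ be uniform on a ball about $(\theta_0,0)$. Take the ball so small that nothing wraps around the border, lines with different labels stay separated, and $ew_J\le\mathrm{rk}(J)-c$ throughout, with $c>0$.

For two independent draws, let $J$ be the set of labels whose two lines are within $r_n/\gamma^2$ of each other. If $J=\emptyset$, then $\rho=O(\gamma^2)$ and $n^{e\rho}=1+o(1)$. Otherwise $e\rho\le\mathrm{rk}(J)-c+o(1)$. By the constant rank theorem, a given nonempty $J$ occurs with probability at most $n^{-\mathrm{rk}(J)+o(1)}$. So $\mathbb E\,n^{e\rho}\le1+o(1)$, and $e_n\ge e$ for large $n$. $\square$

## REFERENCES

[1] E. Arias-Castro, D. L. Donoho, and X. Huo, "Near-optimal detection of geometric objects by fast multiscale methods," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

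[2] P. Abdalla, G. Paouris, and R. Vershynin, "On the geometry of Gaussian mean shift detection," arXiv:2611.14264, 2026.

[3] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi, "On combinatorial testing problems," *Ann. Statist.*, vol. 38, 2010.

[4] P. K. Agarwal, J. Matoušek, and M. Sharir, "On range searching with semialgebraic sets II," *SIAM J. Comput.*, vol. 42, 2013.

[5] E. Arias-Castro, E. J. Candès, and A. Durand, "Detection of an anomalous cluster in a network," *Ann. Statist.*, vol. 39, 2011.

[6] E. Arias-Castro, B. Efros, and O. Levi, "Networks of polynomial pieces with application to the analysis of point clouds and images," *J. Approx. Theory*, vol. 162, 2010.

[7] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[8] M. L. Brady, "A fast discrete approximation algorithm for the Radon transform," *SIAM J. Comput.*, vol. 27, 1998.

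[9] A. Brandt and J. Dym, "Fast calculation of multiple line integrals," *SIAM J. Sci. Comput.*, vol. 20, 1999.

[10] C. Butucea and Y. I. Ingster, "Detection of a sparse submatrix of a high-dimensional noisy matrix," *Bernoulli*, vol. 19, 2013.

[11] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[12] E. Candès, L. Demanet, and L. Ying, "A fast butterfly algorithm for the computation of Fourier integral operators," *Multiscale Model. Simul.*, vol. 7, 2009.

[13] D. L. Donoho and X. Huo, "Beamlets and multiscale image analysis," in *Lecture Notes in Computational Science and Engineering*, vol. 20. Springer, 2001.

[14] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

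[15] M. Karpinski and A. Macintyre, "Approximating the volume of general Pfaffian bodies," in *Lecture Notes in Computer Science*, vol. 1261. Springer, 1997.

[16] N. H. Katz and K. M. Rogers, "On the polynomial Wolff axioms," *Geom. Funct. Anal.*, vol. 28, 2018.

[17] D. Kazimirov and D. Nikolaev, "A high-accuracy fast Hough transform with linear-log-cubed computational complexity for arbitrary-shaped images," arXiv:2509.00231, 2025.

[18] K. Kurdyka and A. Parusiński, "Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture," *Adv. Stud. Pure Math.*, vol. 43, 2006.

[19] E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik, "Sharp thresholds in inference of planted subgraphs," in *Proc. Conf. Learning Theory*, 2023.

[20] W. Pawłucki, "Lipschitz cell decomposition in o-minimal structures. I," *Illinois J. Math.*, vol. 52, 2008.

[21] R. E. Schapire, "The strength of weak learnability," *Mach. Learn.*, vol. 5, 1990.

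[22] J. Sharpnack and E. Arias-Castro, "Exact asymptotics for the scan statistic and fast alternatives," *Electron. J. Statist.*, vol. 10, 2016.

[23] G. Walther, "Optimal and fast detection of spatial clusters with scan statistics," *Ann. Statist.*, vol. 38, 2010.

[24] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.*, vol. 159, 1993.

[25] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

[26] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.
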